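# A classification of message-passing diagonal preconditioners for first order primal-dual algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The diagonal preconditioners of Pock and Chambolle compute each step size from a single row or column of the linear operator, yet satisfy the step size bound of the primal-dual algorithm for every operator. We ask which other local rules have this guarantee. For deterministic rules that use a fixed number of rounds of anonymous message passing, we give a complete answer. The rules that cannot be improved are exactly those that split each matrix entry between its row and its column with a locally computed weight. The rules that always attain the bound for the matrix of absolute values are exactly a local rescaling followed by the Pock–Chambolle rule with $\alpha=1$. We also treat rules that ignore signs but can see short cycles. On doubling graphs, such as pixel grids, these are matched up to an arbitrarily small loss by splittings of larger radius. On general matrices, one such rule is not matched within any constant factor by any local splitting. We derive this from the disproof of the Aldous–Lyons conjecture.

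## 1. Introduction

Pock and Chambolle [18] consider saddle-point problems

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ \langle Kx,y\rangle+G(x)-F^*(y), \tag{1}$$

with $G$ and $F^*$ proper, closed and convex, and solve them by the iteration

$$\begin{cases}x^{k+1}=(I+\mathrm T\partial G)^{-1}(x^k-\mathrm TK^Ty^k)\\ y^{k+1}=(I+\Sigma\partial F^*)^{-1}(y^k+\Sigma K(2x^{k+1}-x^k)).\end{cases}\tag{2}$$

We take $\mathrm T=\operatorname{diag}(\tau_j)$ and $\Sigma=\operatorname{diag}(\sigma_i)$. If a saddle point exists, the iteration converges when $\|\Sigma^{1/2}K\mathrm T^{1/2}\|<1$. Lemma 2 of [18] shows that this norm is at most one for

$$\tau_j=\frac1{\sum_i|K_{ij}|^{2-\alpha}},\qquad \sigma_i=\frac1{\sum_j|K_{ij}|^{\alpha}},\qquad \alpha\in[0,2], \tag{3}$$

where the sums run over nonzero entries. Thus a global spectral condition is enforced although no variable looks beyond its own row or column.

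Later work has modified this recipe in several ways. Ma, Cai, Jiang and Han [15] relaxed the convergence condition to the sharp bound $\|\Sigma^{1/2}K\mathrm T^{1/2}\|^2<4/3$, and Naganuma and Ono [17] gave block versions of (3). The solver PDLP [3] applies (3) after several rounds of Ruiz scaling [20], so that each scaling factor depends on a larger neighborhood. For related methods, step sizes have been produced by graph neural networks [10]. This raises the question of what such additional work can achieve: *which local rules satisfy the step size bound for every matrix?*

For a single known matrix, the corresponding question is classical. By Perron–Frobenius theory, the Schur test is sharp for nonnegative matrices. Lu and Man [14] give a form of this fact in terms of edge weights. Its counterpart for Gerschgorin discs is Fan's theorem [11], which underlies the theory of G-functions [7, 12]. Optimal diagonal scalings of a given matrix are studied in [19]. However, the weights supplied by Perron–Frobenius theory depend on the entire matrix. They do not tell us whether a local rule must have a local explanation.

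We show that for anonymous message passing it must. Every such rule that satisfies the bound takes steps no larger than

$$\tau_j=\frac1{\sum_i|K_{ij}|\,w_{ij}},\qquad \sigma_i=\frac1{\sum_j|K_{ij}|/w_{ij}}, \tag{4}$$

where $w_{ij}>0$ depends only on information that row $i$ and column $j$ already share. None of the rules (4) can be improved by further rounds. We then determine which of them cannot be improved even with global knowledge of $|K|$. Finally, we show that the picture changes when a rule can see the cycles in its neighborhood.

Section 1.1 defines local rules. In Sections 2.1 and 2.2 we compute the worst case of a rule and deduce the classification. Section 2.3 explains the special role of $\alpha=1$, and Section 2.4 treats rules that see cycles. Section 3 gives examples, and Section 4 concludes.

### 1.1. Preliminaries

Matrices are real, of arbitrary finite size, and have no zero row or column. We write $|K|$ for the matrix of absolute values. We identify $K$ with a bipartite graph whose *primal* vertices are the columns and whose *dual* vertices are the rows. Each nonzero entry is an edge $e=ij$ with entry $K_e=K_{ij}$.

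We collect the steps in a positive vector $s$, with $s_j=\tau_j$ and $s_i=\sigma_i$, and put $L(K,s)=\|\Sigma^{1/2}K\mathrm T^{1/2}\|$. This is the least $\gamma$ such that

$$2\sum_{ij}K_{ij}z_iz_j\le\gamma\sum_v\frac{z_v^2}{s_v}\tag{5}$$

for all real vectors $z$ indexed by the vertices.

Fix $r\ge1$. The *view* of depth $r$ of a vertex $v$ is the rooted tree of non-backtracking walks of length at most $r$ from $v$. It records the entries on the edges and whether the root is primal or dual, and is taken up to isomorphism. A *local rule of depth $r$* assigns a step $s_c>0$ to each view $c$, and hence to each vertex of each matrix.

For $r=1$, a step is an arbitrary symmetric function of the nonzero entries of its row or column. In general, views describe deterministic message passing with a fixed number of rounds, in which vertices have no names and treat their neighbors symmetrically [2]. We assume no continuity or homogeneity.

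A rule is *safe* if $L(K,s)\le1$ for every $K$. We write $s\le s'$ if this holds at every vertex of every matrix. A safe local rule $s$ is *maximal* if no other safe local rule $s'$, of any depth, satisfies $s\le s'$.

A *stub* is a pair $(v,e)$ with $v$ an endpoint of $e$. Its *branch* of depth $k$ is the tree of non-backtracking walks of length at most $k$ from $v$ that do not start with $e$. The *type* $t$ of an edge, and of its stubs, consists of its entry $K_t$ and the branches of depth $r-1$ of its primal and its dual stub. For $r=1$ the type is just the entry.

A view $c$ determines the number $n_c(t)$ of edges of type $t$ at its root. Conversely, these numbers and the side of the root determine $c$. In particular, both endpoints of an edge know its type. The *profile* of a matrix is the distribution of the view of a uniformly chosen vertex.

## 2. Local preconditioning rules

Given a positive function $w$ on types, let $w_{ij}$ be its value at the type of the edge $ij$. Then (4) defines a local rule $s^w$ of depth $r$, which we call a *splitting rule*. Explicitly, $s^w_c=1/\Lambda_c(w)$, where

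$$\Lambda_c(w)=\begin{cases}\sum_tn_c(t)|K_t|\,w_t,&c\text{ primal},\\ \sum_tn_c(t)|K_t|/w_t,&c\text{ dual}.\end{cases}$$

The rule (3) corresponds to $r=1$ and $w_t=|K_t|^{1-\alpha}$. The following lemma is the argument of [18], with the equality case as in [14].

**Lemma 1.** *Let $s$ be given by (4), with arbitrary positive weights on the edges of $K$. Then $L(K,s)\le L(|K|,s)\le1$. If $K$ is connected, then $L(|K|,s)=1$ if and only if some positive vector $z$ satisfies $z_i=w_{ij}z_j$ on all edges. If $K$ is a tree, then (5) with $\gamma=1$ is an equality for some $z$ with no zero entry.*

*Proof.* We have

$$\sum_v\frac{z_v^2}{s_v}-2\sum_{ij}K_{ij}z_iz_j=\sum_{ij}\frac{|K_{ij}|}{w_{ij}}\big(z_i-\operatorname{sgn}(K_{ij})\,w_{ij}z_j\big)^2. \tag{6}$$

Applied to $|K|$, this gives the upper bound and its equality case. The inequality $L(K,s)\le L(|K|,s)$ follows by taking absolute values in (5). On a tree, all squares in (6) can be made to vanish by starting with the value one at a root and proceeding outwards. □

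### 2.1. The worst matrix for a given rule

To prove a converse, we need many matrices that a local rule cannot distinguish. We obtain them by *rewiring*: cut every edge into its two stubs, and rejoin them by a perfect matching that pairs primal stubs with dual stubs of the same type. This operation is familiar from the configuration model of Bordenave and Caputo [4].

**Lemma 2.** *A rewiring that creates no parallel edges preserves the type of every stub and the view of every vertex.*

*Proof.* We show by induction on $k\le r-1$ that every stub keeps its branch of depth $k$. This is trivial for $k=0$. A branch of depth $k+1$ is assembled from the entries of the other stubs at the same vertex and the branches of depth $k$ of their partners. In the original graph, a new partner had the same entry and the same branch of depth $k$ as the old partner, because their types agree. By induction it has kept this branch. Hence types are preserved, and they determine the views. □

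Fix a local rule $s$ of depth $r$ and a matrix $K$. Let $\mathcal C$ be the finite set of views in $K$, and put

$$\gamma=\sup\{L(K',s):K'\text{ has the same profile as }K\}.$$

This is finite, since degrees, entries and steps are bounded on these matrices.

**Lemma 3.** *For $p\in[0,\infty)^{\mathcal C}$, let $P_t=\sum_{c\ \mathrm{primal}}p_cn_c(t)$ and $Q_t=\sum_{c\ \mathrm{dual}}p_cn_c(t)$. Then*

$$2\sum_t|K_t|\sqrt{P_tQ_t}\le\gamma\sum_{c\in\mathcal C}\frac{p_c}{s_c}. \tag{7}$$

*Proof.* By continuity we may take $p$ positive and rational. Then $P_t,Q_t>0$ for all types in $K$. Fix a rational $\rho>1$, and choose integers $k_t$ with

$$\rho^{2k_t}\le Q_t/P_t<\rho^{2k_t+2}.$$

Let $N>\max_t|k_t|$. Choose $M>0$ such that $Mp_c\rho^{-2l}$ is an integer for all $c\in\mathcal C$ and $1\le l\le N$.

In a sufficiently large number of disjoint copies of $K$, select disjoint sets of vertices, called *levels* $1,\dots,N$, such that level $l$ contains $Mp_c\rho^{-2l}$ vertices of view $c$. Put $z_v=\rho^l$ on level $l$, and $z_v=0$ outside the levels. Then

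$$\sum_v\frac{z_v^2}{s_v}=MN\sum_c\frac{p_c}{s_c}. \tag{8}$$

Suppose that $l$ and $l+k_t$ both lie in $\{1,\dots,N\}$. Level $l$ has $MP_t\rho^{-2l}$ primal stubs of type $t$. Level $l+k_t$ has $MQ_t\rho^{-2l-2k_t}$ dual stubs of type $t$, which is at least as many. Match all of the former to distinct ones of the latter, and do this for all such $t$ and $l$. For each type, the total numbers of primal and dual stubs are equal, so we can extend this to a rewiring. In the resulting multigraph,

$$\sum_{e=ij}|K_e|z_iz_j\ \ge\ M\sum_t(N-|k_t|)\,|K_t|P_t\rho^{k_t}\ \ge\ \frac M\rho\sum_t(N-|k_t|)\,|K_t|\sqrt{P_tQ_t}. \tag{9}$$

It remains to deal with parallel edges and signs. Number the edges $1,\dots,E$. Replace each vertex $v$ by $2E$ vertices $(v,a,\epsilon)$, with $a\in\mathbb Z/E\mathbb Z$ and $\epsilon=\pm1$. If the edge $e=ij$ has number $b$, join $(j,a,\epsilon)$ to $(i,a+b,\epsilon\operatorname{sgn}K_e)$ by an edge with entry $K_e$.

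The result $K'$ is a rewiring of copies of $K$ without parallel edges. By Lemma 2, each vertex has its original view, so $K'$ has the profile of $K$. Apply (5) to $K'$ and the vector with value $\epsilon z_v$ at $(v,a,\epsilon)$. After division by $2E$ this gives

$$2\sum_{e=ij}|K_e|z_iz_j\le\gamma\sum_vz_v^2/s_v.$$

Insert (8) and (9), divide by $MN$, and let first $N\to\infty$ and then $\rho\to1$. □

**Remark 1.** When $P_t\ne Q_t$, the stubs of type $t$ cannot be paired within one level. The geometric levels move this mismatch to the two ends of a long chain, where it is negligible. The device is a finite analogue of the Maharam extension in ergodic theory [16].

**Theorem 1.** *For every local rule $s$ and every matrix $K$,*

$$\sup\{L(K',s):K'\text{ has the same profile as }K\}=\min_{w>0}\ \max_{c\in\mathcal C}\ s_c\Lambda_c(w), \tag{10}$$

*where views and types are taken at the depth of $s$, and $w$ has one coordinate for each type in $K$.*

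*Proof.* The inequality "$\le$" follows from Lemma 1. For the converse, consider

$$\mathcal A=\{a\in\mathbb R^{\mathcal C}:\text{ there is }w>0\text{ with }a_c\ge\Lambda_c(w)\text{ for all }c\}.$$

This set is convex because each $\Lambda_c$ is convex. Every type occurs in both a primal and a dual view, so upper bounds on all $\Lambda_c(w)$ confine $w$ to a compact subset of the open positive orthant. Hence $\mathcal A$ is closed.

Suppose that $(\gamma/s_c)_c\notin\mathcal A$. Strict separation gives a vector $p$ with $\gamma\sum_cp_c/s_c<\inf_{a\in\mathcal A}\langle p,a\rangle$. Since $\mathcal A$ is closed under increasing coordinates, $p\ge0$. The infimum equals

$$\sum_t|K_t|\inf_{w_t>0}\Big(P_tw_t+\frac{Q_t}{w_t}\Big)=2\sum_t|K_t|\sqrt{P_tQ_t},$$

which contradicts Lemma 3. Therefore some $w$ satisfies $s_c\Lambda_c(w)\le\gamma$ for all $c\in\mathcal C$. □

**Remark 2.** The right-hand side of (10) is a finite convex program. Its value is the worst norm over all matrices, of any size, whose views lie in $\mathcal C$. The left-hand side involves only one profile. Thus a safe rule that is also told the profile, and hence all averages and maxima of functions of the view, is still bounded by a splitting on each profile.

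### 2.2. The family of maximal rules

We can now answer the question of the introduction.

**Theorem 2.** *A local rule $s$ of depth $r$ is safe if and only if $s\le s^w$ for a splitting rule $s^w$ of the same depth. The maximal rules of depth $r$ are exactly the splitting rules, and different functions $w$ give different rules.*

*Proof.* If $s\le s^w$, then $s$ is safe by Lemma 1. Conversely, let $s$ be safe. We must satisfy the constraints $\Lambda_c(w)\le1/s_c$ for all views $c$ at once. Any finitely many views occur together in a block diagonal matrix, so by Theorem 1 any finitely many constraints have a common solution.

For each type $t$, fix a primal view $c(t)$ and a dual view $c'(t)$ with an edge of type $t$ at the root. Their constraints force

$$w_t\in I_t=\Big[\,s_{c'(t)}|K_t|,\ \frac1{s_{c(t)}|K_t|}\,\Big].$$

In particular $I_t$ is nonempty. Given finitely many constraints, add those of $c(t)$ and $c'(t)$ for each type they involve. This shows that the given constraints have a solution in the compact space $\prod_tI_t$. Each constraint defines a closed subset of this space, so all of them have a common solution.

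Next, suppose that $s'$ is a safe local rule with $s'\ge s^w$, and that the inequality is strict at a vertex $v$ of some matrix. Take the view of $v$ at a depth at least that of both rules. This finite tree is itself a matrix, and both rules assign to its root the same steps as to $v$. For the vector $z$ of Lemma 1 on this tree,

$$\sum_u z_u^2/s'_u<\sum_u z_u^2/s^w_u=2\sum_{ij}K_{ij}z_iz_j,$$

which contradicts safety. Hence splitting rules are maximal. By the first part, there are no other maximal rules.

Finally, every type occurs in a tree, namely the one obtained by joining its two branches. On a tree, (4) determines the weights from the steps by successive removal of leaves. □

The same family governs actual convergence, and not only the sufficient condition of [18]. Call a rule *convergent* if (2) converges from every starting point for every problem (1) that has a saddle point.

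**Corollary 1.** *Every convergent local rule satisfies $s\le\frac2{\sqrt3}s^w$ for a splitting rule of the same depth. For $\kappa>0$, the rule $\kappa s^w$ is convergent if and only if $\kappa<2/\sqrt3$.*

*Proof.* By [15, Theorem 3.1], the iteration converges to a saddle point if one exists and $L(K,s)^2<4/3$. We recall why this is necessary. For $G=F^*=0$, each positive singular value $\lambda$ of $\Sigma^{1/2}K\mathrm T^{1/2}$ gives an invariant plane on which (2) acts by

$$\begin{pmatrix}1&-\lambda\\ \lambda&1-2\lambda^2\end{pmatrix}.$$

The characteristic polynomial takes the value $4-3\lambda^2$ at $-1$, so there is an eigenvalue at most $-1$ if $\lambda^2\ge4/3$.

Thus a rule is convergent exactly when $L(K,s)<2/\sqrt3$ for all $K$. The first claim follows by applying Theorem 2 to $\frac{\sqrt3}2s$. The second follows from $L(K,\kappa s^w)\le\kappa$, with equality on trees. □

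**Remark 3.** Homogeneity singles out the family (3), and this special case has a direct proof. Consider a safe rule of depth one with $\tau(\lambda a)=|\lambda|^{-\beta}\tau(a)$ for columns $a$ and $\sigma(\lambda b)=|\lambda|^{-\alpha}\sigma(b)$ for rows $b$. Matrices of size $1\times1$ force $\beta=2-\alpha$. For $K=ab^T$ we then find

$$L(K,s)^2=\Big(\tau(a)\sum_i|a_i|^{2-\alpha}\Big)\Big(\sigma(b)\sum_j|b_j|^\alpha\Big).$$

Let $\mu$ and $\nu$ be the suprema of the two factors. Then $\mu\nu\le1$, and the primal and dual steps are at most $\mu$ and $\nu$ times those in (3). Here $\alpha$ may be any real number. The range $[0,2]$ is exactly the range in which the steps (3) of a row and a column $(1,\varepsilon)$ stay bounded away from zero as $\varepsilon\to0$.

### 2.3. Rescaling and the choice $\alpha=1$

Call a local rule *tight* if $L(|K|,s)=1$ for every $K$, where the steps are computed from $K$. By the Perron–Frobenius theorem, no step of a tight rule can be increased on any matrix without violating $L(|K|,s)\le1$, even if the whole matrix is known.

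There is a simple way to obtain tight rules. Let $h$ be a positive function of views. Rescale $K$ to $(h_iK_{ij}h_j)$, apply (3) with $\alpha=1$, and return to the original variables. This gives

$$\tau_j=\frac{h_j}{\sum_i|K_{ij}|h_i},\qquad\sigma_i=\frac{h_i}{\sum_j|K_{ij}|h_j}. \tag{11}$$

We show that there is no other way. The statement is in the spirit of Livšic's theorem [13]: local weights that are consistent around all cycles come from a local potential.

**Theorem 3.** *A local rule is tight if and only if it has the form (11) for a positive function $h$ of views of some fixed depth. If the rule has depth $r$, then $h$ can be taken of depth $2r+1$. The tight rules of depth one are (3) with $\alpha=1$, up to reciprocal constant factors in $\tau$ and $\sigma$.*

*Proof.* The rule (11) is tight by Lemma 1, with $w_{ij}=h_i/h_j$.

Conversely, let $s$ be tight of depth $r$. It is safe, so $s\le s^w$ by Theorem 2. On a connected matrix, choose a nonzero $z\ge0$ with $\sum_vz_v^2/s_v=2\sum_{ij}|K_{ij}|z_iz_j$. Identity (6) for $|K|$ and $s^w$ forces

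$$z_i=w_{ij}z_j\quad\text{on all edges}. \tag{12}$$

Hence $z>0$ and $s=s^w$. Call a positive solution of (12) a *potential*. Every matrix has one, unique up to a factor on each component. We must choose these factors so that the potential is a function of the view.

*Step 1: a common normalization on trees.* An *anchor* is a primal vertex whose view is a path of $2r$ edges with entry one, centered at that vertex. All edges at anchors have the same type $t_0$. We claim that a potential $z$ on a tree takes the same value at any two anchors $a\ne b$.

Let $a=v_0,v_1,\dots,v_k=b$ be the path between them. Since $z_{v_1}=w_{t_0}z_a$, it suffices to show that $z_{v_1}=w_{t_0}z_b$. This is clear if $k=2$. If $k\ge4$, let $b'$ be the neighbor of $b$ off the path, and replace the edges $av_1,bb'$ by $ab',bv_1$. This rewiring creates no parallel edges, so it preserves types. A potential $z'$ of the new matrix satisfies $z'_{v_1}=w_{t_0}z'_b$. The path from $v_1$ to $b$ is unchanged, so $z'_{v_1}/z'_b=z_{v_1}/z_b$. The claim follows.

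*Step 2: inner edges.* Call an edge *inner* if it is the middle edge of a non-backtracking walk of length $2r+1$, and call its endpoints inner too. For an inner vertex $v$, form a tree $U(v)$ from its view of depth $r$ by attaching a path of $2r+1$ edges with entry one to every vertex at depth $r$. Each attached path contains an anchor. Normalize the potential of $U(v)$ to be one at the anchors, and let $g(v)$ be its value at the root. Then $g(v)$ depends only on the view of $v$.

Let $e=ij$ be inner. Form a tree $U(e)$ by joining the two branches of depth $r$ of $e$ and attaching the same paths at depth $r$ in both branches. Let $z$ be its potential, normalized at the anchors. The part of $U(e)$ on the side of $j$ also appears in $U(j)$ and contains an anchor. Its edges have the same types in both trees, because the trees agree up to distance $r$ from $j$ on the other side. Hence $z_j=g(j)$, and likewise $z_i=g(i)$. The edge $e$ has the same type in $U(e)$ as in $K$. Thus $g$ satisfies (12) on inner edges.

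*Step 3: extension.* Within a component, the inner edges form a connected subgraph. Indeed, a shortest path between two disjoint inner edges can be continued through them, without backtracking, for $r+1$ steps at each end. So all its edges are inner. Consequently, a component with an inner edge has a unique potential $h$ that agrees with $g$ on inner vertices. On other components, normalize the potential by $\max h=1$.

If a non-backtracking walk $v_0,\dots,v_{2r+1}$ starts at $v$, then $v_r$ is inner. The value $h_v$ is obtained from $g(v_r)$ by applying (12) along the first $r$ edges. All of this can be read from the view of depth $2r+1$ of $v$. If there is no such walk, this view is the entire component and again determines $h_v$. Since $w_{ij}=h_i/h_j$, we obtain (11).

For $r=1$, apply (12) to the $2\times2$ matrix with entries $a,1,1,1$, where $a\neq0$. It gives $w_a=w_1$, so $w$ is constant. □

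### 2.4. Rules that see cycles

Let $B(v,r)$ be the set of vertices within distance $r$ of $v$. A *ball rule* of radius $r$ computes $s_v$ from the subgraph induced on $B(v,r)$, with its entries, sides and root, up to isomorphism. A *ball splitting* is a rule (4) in which $w_e$ depends in the same way on the vertices within a fixed distance of the endpoints of $e$.

A ball rule can exploit cancellation, for instance by recognizing a Hadamard block. To exclude this effect, we consider *sign-blind* rules, which depend only on $|K|$. On each individual matrix, a safe sign-blind rule is bounded by (4) for some weights, by Perron–Frobenius theory. The question is whether the weights can be chosen locally.

If balls grow slowly, they nearly can. The proof uses a quadratic partition of unity, as in the IMS localization formula [9].

**Theorem 4.** *Let $s$ be a safe sign-blind ball rule of radius $r$, and let $R\ge1$ be an integer. There is a ball splitting $s^w$ with weights of radius $4R+r$ such that*

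$$(1-2C/R^2)\,s\le s^w$$

*on every matrix that satisfies the doubling condition $|B(v,2R)|\le C|B(v,R)|$ at all vertices.*

*Proof.* The symmetric matrix indexed by the vertices, with diagonal entries $1/s_v$ and entries $-|K_{uv}|$ on the edges, is positive semidefinite. Its restriction to the connected set $B(o,2R)$ has a positive eigenvector $h^o$ for the lowest eigenvalue, unique up to a factor. Therefore

$$\sum_u|K_{uv}|\,h^o_u/h^o_v\le1/s_v\qquad\text{if }\operatorname{dist}(o,v)<2R.$$

Put $\xi_v(o)=(2R-\operatorname{dist}(v,o))_+$ and $\chi_v=\xi_v/\|\xi_v\|_2$. For adjacent $u,v$, define

$$a_{vu}=\sum_{o:\,\chi_v(o)>0}\chi_v(o)^2\,h^o_u/h^o_v>0.$$

Then $\sum_u|K_{uv}|a_{vu}\le1/s_v$, and the Cauchy–Schwarz inequality gives $\sqrt{a_{vu}a_{uv}}\ge\langle\chi_u,\chi_v\rangle$. Moreover,

$$\|\chi_u-\chi_v\|^2\le\frac{4\|\xi_u-\xi_v\|^2}{\|\xi_v\|^2}\le\frac{4|B(v,2R)|}{R^2|B(v,R)|}\le\frac{4C}{R^2},$$

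so $\langle\chi_u,\chi_v\rangle\ge\kappa:=1-2C/R^2$. For a row $i$ and an adjacent column $j$, set $w_{ij}=\sqrt{a_{ji}/a_{ij}}$. This weight depends only on the ball of radius $4R+r$ around the edge. It satisfies $\kappa w_{ij}\le a_{ji}$ and $\kappa/w_{ij}\le a_{ij}$. Summation gives $\kappa/s^w_v\le1/s_v$. □

Without the growth condition, the conclusion fails by more than any constant factor. We use the following result of Bowen, Chapman, Lubotzky and Vidick [5, 6], which disproves the Aldous–Lyons conjecture [1].

> There are an integer $D$ and a random connected rooted graph $(\Gamma_*,o)$, with degrees at most $D$, that satisfies the mass transport principle
> $$\mathbb E\sum_uf(\Gamma_*,o,u)=\mathbb E\sum_uf(\Gamma_*,u,o)\tag{13}$$
> for all nonnegative measurable isomorphism-invariant $f$, but is not a local weak limit of finite graphs with uniformly chosen roots.

The result is proved there for Schreier graphs with finitely many edge labels. The labels are removed by a standard decoration, see [5, footnote 2].

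**Theorem 5.** *There is a safe sign-blind ball rule $s$ of radius $5$ such that $\kappa s\le s^w$ fails for every $\kappa>0$ and every ball splitting $s^w$ of any radius. For fixed $\kappa$, it fails among matrices whose number of nonzeros per row and column is bounded independently of the splitting.*

*Proof.* *Step 1: a contraction on finite graphs.* Graphs denoted by $\Gamma$ are simple and have degrees at most $D$. For some $R_0\ge1$, the law of the ball of radius $R_0$ in $(\Gamma_*,o)$ lies outside the closure of the corresponding laws for finite graphs. Disjoint unions show that this closure is convex. Separation therefore gives a function $\psi$ of the ball of radius $R_0$, and $\delta>0$, such that

$$\sum_v\psi(\Gamma,v)\ge0\ \text{ for all finite }\Gamma,\qquad\mathbb E\,\psi(\Gamma_*,o)=-2\delta.$$

Let $S$ be a set of vertices of a finite graph $\Gamma$, and let $\partial S$ be the set of edges leaving it. Passing to the subgraph induced on $S$ changes $\psi$ only within distance $R_0$ of $\partial S$. Hence $\sum_{v\in S}\psi(\Gamma,v)\ge-C_1|\partial S|$ for a constant $C_1>0$. As in the proof of Cheeger's inequality, we integrate this over the sets $S=\{v:x_v^2>\lambda\}$, $\lambda>0$. With $\Delta$ the graph Laplacian, we obtain

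$$\begin{aligned}\sum_v\psi(\Gamma,v)x_v^2&\ge-C_1\sum_{uv\in\Gamma}|x_u^2-x_v^2|\\&\ge-C_1\sqrt{2D}\,\|x\|\,\langle x,\Delta x\rangle^{1/2}\ \ge\ -\delta\|x\|^2-C_2\langle x,\Delta x\rangle,\end{aligned}$$

where $C_2=C_1^2D/(2\delta)$. Define

$$W=W(\Gamma)=I-\varepsilon\big(C_2\Delta+\operatorname{diag}(\psi+\delta)\big),$$

with $\varepsilon>0$ so small that the diagonal is positive for all $\Gamma$. The matrix $W$ is symmetric and entrywise nonnegative. On a finite graph its largest eigenvalue is at most one, so $\|W\|\le1$. The entry $(W^k)_{uv}$ lies in $[0,1]$, is positive exactly when $\operatorname{dist}(u,v)\le k$, and is determined by the ball of radius $k+R_0$ around $u$.

On $\Gamma_*$, however, $\mathbb E(W\mathbf 1)_o=1+\varepsilon\delta$. By (13) and symmetry, $\mathbb E(W^{2k}\mathbf 1)_o=\mathbb E[(W^k\mathbf 1)_o^2]$. Jensen's inequality now gives

$$\mathbb E(W^k\mathbf 1)_o\ge(1+\varepsilon\delta)^k\qquad\text{whenever }k\text{ is a power of two}. \tag{14}$$

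*Step 2: the rule.* Since the rule is to be sign-blind, we define it for $K\ge0$. For a positive integer $k$, call a position $(i,j)$ a *node of order $k$* if $K_{ij}=3+1/k$, all other entries in its row and column are at most $2$, and at most $D$ entries in its row equal $2$. Distinct nodes have distinct rows and distinct columns. Join two nodes $(i,j)$ and $(i',j')$ of order $k$ if $K_{ij'}=K_{i'j}=2$. This defines a graph $\Gamma_k(K)$ with degrees at most $D$.

For nodes $(i,j)$ and $(i',j')$ of the same order $k$, possibly equal, let $A(K)_{ij'}$ be the corresponding entry of $W(\Gamma_k(K))^k$. Set all other entries to zero. Up to permutations and zero rows and columns, $A(K)$ is block diagonal. Thus $A(K)\ge0$ entrywise and $\|A(K)\|\le1$.

For an edge $e$ of $K$, let $\tilde A_e$ be the infimum of $A(K')_{e'}$ over all pairs $(K',e')$, with $K'\ge0$, that have the same ball of radius $4$ as $(K,e)$. Then $0\le\tilde A_e\le A(K)_e$. Define a ball rule of radius $5$ by

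$$1/s_v=1+\sum_{e\ni v}(K_e-\tilde A_e)_+.$$

It is safe, because $K_e\le A(K)_e+(K_e-\tilde A_e)_+$ implies

$$2\sum_{ij}K_{ij}|z_iz_j|\le\|z\|^2+\sum_{e=ij}(K_e-\tilde A_e)_+(z_i^2+z_j^2)=\sum_vz_v^2/s_v.$$

*Step 3: test matrices.* Let $k\ge R_0$ be a power of two. Given a finite graph $\Gamma$, define a square matrix $K$, with rows and columns indexed by its vertices, by

$$K_{uv}=\begin{cases}3+1/k,&u=v,\\2,&u,v\text{ adjacent},\\(W^k)_{uv},&\text{otherwise}.\end{cases}$$

Then $\Gamma_k(K)=\Gamma$ and $K\ge A(K)=W^k$ entrywise. The number of nonzeros per row and column is bounded in terms of $D$ and $k$.

Consider an edge $e$ in row $u$. Every row or column whose index is within distance $2k$ of $u$ in $\Gamma$ is within distance $3$ of row $u$ in $K$. The ball of radius $4$ around $e$ therefore contains all nonzero entries of these rows and columns. In any $K'$ with the same ball, they give the same nodes and the same adjacencies. Nodes at distance less than $2k$ from $u$ have no further neighbors in $\Gamma_k(K')$, since all entries equal to $2$ in their rows are accounted for. Thus $\Gamma_k(K')$ and $\Gamma$ have the same ball of radius $2k\ge k+R_0$ around $u$. It follows that $\tilde A_e=(W^k)_e$, and hence $1/s_v\le2D+5$ at all vertices of $K$.

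Suppose that a ball splitting satisfies $\kappa s\le s^w$ on all these matrices. Then, for every vertex $o$ of $\Gamma$,

$$\sum_uK_{uo}w_{uo}\le\frac{2D+5}\kappa,\qquad\sum_uK_{ou}/w_{ou}\le\frac{2D+5}\kappa.$$

These inequalities involve only a ball of bounded radius around $o$ in $\Gamma$. They therefore also hold on $\Gamma_*$, with $K$ and $w$ given by the same local formulas. Add them, take expectations, and use (13) and (14):

$$\frac{2(2D+5)}\kappa\ge\mathbb E\sum_uK_{ou}\Big(w_{ou}+\frac1{w_{ou}}\Big)\ge2(1+\varepsilon\delta)^k.$$

This is false once $k$ is large enough in terms of $\kappa$. □

## 3. Examples

We illustrate the results on two of the problem classes considered in [18]. All statements here are exact calculations.

### 3.1. Linear programming

A round of Ruiz scaling replaces each factor $h_v$ by $h_v/\sqrt{\max_uh_u|K_{uv}|h_v}$. A fixed number of rounds thus produces a function of a view. The scaling described in [3], which applies (3) with $\alpha=1$ after such rounds, has the form (11). By Theorem 3, every tight local rule has this two-stage form, and only the first stage is open to design.

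Theorem 1 also gives exact constants for structured programs. Consider matrices with entries in $\{0,\pm1\}$. Suppose that each column has at most three entries $+1$ and two entries $-1$, and each row has at most two entries $+1$ and three entries $-1$. Row and column sums give $\|K\|\le5$. The weights $w_{+1}=\sqrt{2/3}$ and $w_{-1}=\sqrt{3/2}$ give

$$\|K\|\le2\sqrt6\approx4.899.$$

This is the supremum over the class. To see this, apply Theorem 1 with $r=1$ and $s\equiv1$ to the direct sum of a full row and a full column, and use

$$(3w_{+1}+2w_{-1})(2/w_{+1}+3/w_{-1})\ge24.$$

The supremum is not attained. By (6), equality would require a component in which all $m$ rows and $n$ columns are full. Counting the two signs would then give both $3n=2m$ and $2n=3m$. Forests in this class have degrees at most $5$, and hence norm at most $2\sqrt{5-1}=4$. So neither a single matrix nor the family of all trees can replace the construction of Lemma 3.

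### 3.2. Graph cuts

For graph cuts, $K$ is the weighted gradient with its zero rows removed, $x\in[0,1]^n$ and $y\in[-1,1]^m$. Start (2) at the centers of these boxes. If $L(K,s)\le1$, the ergodic estimate of [8] bounds the gap of the averaged iterates after $k$ steps by $\Phi(s)/k$, where

$$\Phi(s)=\frac14\sum_j\frac1{\tau_j}+\sum_i\frac1{\sigma_i}.$$

By Theorem 2, every safe local rule satisfies

$$\Phi(s)\ge\sum_{ij}|K_{ij}|\Big(\frac{w_{ij}}4+\frac1{w_{ij}}\Big)\ge\sum_{ij}|K_{ij}|.$$

Equality holds exactly for (4) with $w\equiv2$. This is (3) with $\alpha=1$, with primal steps halved and dual steps doubled. No safe local rule, of any depth, improves this bound on even one instance.

On a rectangular pixel grid with positive weights, the doubling condition holds for all $R$ with an absolute constant. By Theorem 4, safe sign-blind rules that see the cycles of the grid are matched there by ball splittings up to a factor $1-O(R^{-2})$.

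## 4. Conclusion

The Cauchy–Schwarz argument of Pock and Chambolle, with locally chosen weights, accounts for every safe diagonal preconditioner computed by a fixed number of rounds of deterministic anonymous message passing. The tight rules are exactly the local rescalings followed by $\alpha=1$. A designer of such rules therefore loses nothing by choosing edge weights in place of step sizes, and safety is then automatic. For sign-blind rules that see cycles, this remains approximately true on doubling graphs and fails on general matrices.

Two questions remain open. One is the corresponding classification for block diagonal preconditioners. The other is to find an explicit rule with the properties in Theorem 5, where our proof gives only existence.

## References

[1] D. Aldous and R. Lyons. Processes on unimodular random networks. *Electron. J. Probab.*, 12:1454–1508, 2007.

[2] D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.

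[3] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. In *NeurIPS*, 2021.

[4] C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields*, 163:149–222, 2015.

[5] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[6] L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[7] D. H. Carlson and R. S. Varga. Minimal G-functions. *Linear Algebra Appl.*, 6:97–117, 1973.

[8] A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Math. Program.*, 159:253–287, 2016.

[9] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

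[10] H. Doerks, P. Häusner, D. Hernández Escobar, and J. Sjölund. Learning to accelerate distributed ADMM using graph neural networks. arXiv:2509.05288.

[11] K. Fan. Note on circular disks containing the eigenvalues of a matrix. *Duke Math. J.*, 25:441–445, 1958.

[12] A. J. Hoffman and R. S. Varga. Patterns of dependence in generalizations of Gerschgorin's theorem. *SIAM J. Numer. Anal.*, 7:571–574, 1970.

[13] A. N. Livšic. Homology properties of Y-systems. *Math. Notes*, 10:758–763, 1971.

[14] L. Lu and S. Man. Connected hypergraphs with small spectral radius. arXiv:1402.5402.

[15] Y. Ma, X. Cai, B. Jiang, and D. Han. Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984.

[16] D. Maharam. Incompressible transformations. *Fund. Math.*, 56:35–50, 1964.

[17] K. Naganuma and S. Ono. Variable-wise diagonal preconditioning for primal-dual splitting: design and applications. arXiv:2301.08468.

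[18] T. Pock and A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In *ICCV*, pages 1762–1769, 2011.

[19] Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.

[20] D. Ruiz. A scaling algorithm to equilibrate both rows and columns norms in matrices. Technical Report RAL-TR-2001-034, Rutherford Appleton Laboratory, 2001.
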